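# Local Rademacher Complexity: The limits of label-free risk certificates, with and without unlabeled samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Rademacher bound inspects the inputs and certifies that a learner will do well, whatever the labels. We determine how much any other label-free certificate can gain over it. Fix a countable class of binary classifiers and an input distribution. Suppose that $N$ inputs certify, with error probability $\delta\le1/4$, that some learner using at most $N$ labels has expected excess risk at most $\varepsilon\in[1/N,1]$, in the agnostic case or under a margin condition. We prove that the Local Rademacher Complexity, in offset form, is then $O(\varepsilon)$ at sample size
$$O\big(N^2\varepsilon/\ln(1/\delta)+N\ln^2(e/\varepsilon)\big).$$
When the first term dominates, this is optimal in the worst case, even if empirical risk minimization is replaced by any other learner. Certificates that are as reliable as Rademacher bounds therefore save at most a squared logarithm in sample size, for every class and every input distribution. For such certificates we also characterize, in the agnostic case and up to the same factor, how many labeled and how many unlabeled samples are needed.

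*Keywords:* Statistical learning theory; Performance estimation; Local Rademacher Complexity; Unlabeled samples

## 1. Introduction

Data-dependent risk bounds are valid for every distribution and become sharper when the distribution is benign. Global Rademacher Complexity (Bartlett & Mendelson, 2002) and its local versions (Bartlett, Bousquet, & Mendelson, 2005; Koltchinskii, 2006) are the standard examples. Anguita, Ghio, Oneto, and Ridella (2011) and Oneto, Ghio, Ridella, and Anguita (2015) sharpened them with unlabeled samples, the latter through the concentration of self-bounding functions. It is natural to ask where such improvements must stop. Could a different statistic of the inputs, paired with a different learner, certify much more?

Worst-case lower bounds (Massart & Nédélec, 2006) do not settle this, since they choose the input distribution. Lower bounds for a fixed input distribution (Benedek & Itai, 1991) involve its metric entropy, which can be small when the Rademacher Complexity is large. Side information on the inputs can indeed beat Rademacher rates (Bartl & Mendelson, 2025), and the value of unlabeled data depends on what is assumed about them (Göpfert et al., 2019). Other limitations concern estimating the risk of a given learner or model (Bartlett, Mendelson, & Philips, 2010; Gastpar, Nachum, Shafer, & Weinberger, 2024; Talwar, 2026).

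The closest work is that of Dughmi and Pour (2026a), who proposed to compete with every guarantee that can be certified from unlabeled data. In the realizable case they showed that the one-inclusion graph learner does so at the price of squaring the sample size, and that this price is essentially necessary. A sequel treats tractable and semi-supervised learners (Dughmi & Pour, 2026b). We take this benchmark from them. Their certifier is a real-valued estimate of the error, whereas ours is a test with a prescribed confidence level, so the results are not formally comparable.

In this paper we find the price as a function of accuracy and confidence, from the agnostic to the realizable case, and show that Local Rademacher Complexity attains it. The price is not $N^2$ but $N^2\varepsilon/\ln(1/\delta)$, plus a nearly linear term (Theorems 3.6 and 5.1). Self-bounding inequalities give Rademacher certificates an error probability $e^{-cN\varepsilon}$. At that level the first term is linear, so these certificates are nearly optimal for each class and each input distribution (Corollary 3.7 and Theorem 4.2).

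The main new tool is a filter. It hides a set of sample points, chosen with full knowledge of the sample, inside a distribution that no certificate can tell from the true one. Its analysis adapts two known ideas: the random stopping time of pinning lemmas (Montanari, 2008; Raghavendra & Tan, 2012), and the counting behind the spread lemma (Alweiss, Lovett, Wu, & Zhang, 2021; Mossel, Niles-Weed, Sun, & Zadik, 2022).

## 2. The learning framework

Let $\mathcal H$ be a countable class of measurable functions from $\mathcal X$ to $\{0,1\}$, and let $\mu$ be a distribution on $\mathcal X\times\{0,1\}$. We write $L(g)=\mu(g(X)\ne Y)$ and $L^*=\inf_{h\in\mathcal H}L(h)$. ERM denotes any empirical risk minimizer. For a distribution $P$ on $\mathcal X$, let
$$d_P(g,h)=P(g\neq h),\qquad B(h,r)=\{g\in\mathcal H:d_P(g,h)\le r\},$$
and let $\mathcal N_P(r)$ be the least number of such balls that cover $\mathcal H$.

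The letters $C,c$ denote positive universal constants, and $\Lambda=\ln(e/\varepsilon)$. We write $\mathrm{KL}$ for relative entropy and $\mathrm I$ for mutual information. The standard facts that we use are stated in Appendix A.

### 2.1. Definitions

**Definition 2.1.** $\mathcal P_0$ is the set of all distributions $\mu$. For $\gamma\in(0,1]$, $\mathcal P_\gamma$ is the set of those $\mu$, with any marginal $P$, for which some $h^*\in\mathcal H$ satisfies
$$L(h)-L(h^*)\ge\gamma\, d_P(h,h^*)\quad\text{for all }h\in\mathcal H.$$

This is the usual margin, or Bernstein, condition. Realizable distributions belong to every $\mathcal P_\gamma$.

**Definition 2.2.** Let $X_1,\dots,X_M$ be i.i.d. from $P$, and let $\sigma_1,\dots,\sigma_M$ be independent random signs. The Rademacher Complexity and its expectation are
$$\hat R_M=\mathbb E_\sigma\sup_{h\in\mathcal H}\frac1M\sum_{i=1}^M\sigma_ih(X_i),\qquad R_M(P)=\mathbb E\hat R_M .$$
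The Local Rademacher Complexity around $h\in\mathcal H$, in offset form (cf. Liang, Rakhlin, & Sridharan, 2015), is
$$\Omega_M(h,\gamma)=\mathbb E\sup_{g\in\mathcal H}\Big[\frac1M\sum_{i=1}^M\sigma_i\mathbf 1\{g(X_i)\ne h(X_i)\}-\frac\gamma4d_P(g,h)\Big].$$

Since $\mathbf 1\{g\ne h\}=(1-2h)(g-h)$, we have $\Omega_M(h,0)=R_M(P)$. The expected Rademacher Complexity of $B(h,r)$ is at most $\Omega_M(h,\gamma)+\gamma r/4$ for every $r$. No star hull is taken.

**Definition 2.3.** Let $n\le N$ and $\delta\le1/4$. An *$(n,N,\varepsilon,\delta)$-certificate at margin $\gamma$* consists of a test and a learner.

- The test reads a sample $U$ of $N$ inputs and accepts or rejects.
- The learner reads $U$ and an independent sample of $N$ inputs, of which $n$ are labeled. It returns any classifier $\hat g$, not necessarily in $\mathcal H$.

With $e_\mu(U)=\mathbb E[L(\hat g)-L^*\mid U]$, we require
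$$\mathbb P\big(\text{the test accepts and }e_\mu(U)>\varepsilon\big)\le\delta\qquad\text{for all }\mu\in\mathcal P_\gamma.\tag{1}$$
The certificate *certifies $P$* if the test accepts with probability at least $3/4$ when $U\sim P^N$.

The test and the learner may be randomized independently, and both may be designed for one particular $P$. Only the validity condition (1) must hold everywhere. The next lemma is standard.

**Lemma 2.4.** (i) For $\mu$ with marginal $P$, ERM on $M$ samples has expected excess risk at most $2R_M(P)$. If $\mu\in\mathcal P_\gamma$ with $\gamma>0$, it is also at most $4\Omega_M(h^*,\gamma)$.

(ii) If $N\varepsilon\ge24$, ERM with the test "$\hat R_N\le\varepsilon/4$" is an $(N,N,\varepsilon,e^{-N\varepsilon/16})$-certificate at margin $0$. It certifies every $P$ with $R_N(P)\le\varepsilon/16$.

*Proof.* The first claim is symmetrization. For the second, let $f_g$ be the loss of $g$ minus that of $h^*$, and let $\mu_M$ be the empirical measure. Half the excess risk of ERM is at most
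$$\sup_g\big[(\mu-\mu_M)f_g-\tfrac\gamma2d_P(g,h^*)\big].$$
Symmetrize, and note that $f_g=\pm\mathbf 1\{g\ne h^*\}$ with a sign that does not depend on $g$.

For (ii), if the guarantee fails at a marginal $Q$, then $R_N(Q)>\varepsilon/2$. By (A.1) the test then accepts with probability at most $e^{-N\varepsilon/16}$. The last claim is Markov's inequality. ∎

## 3. Local Rademacher Complexity against every certificate

Throughout this section, $1/N\le\varepsilon\le1$, and an $(n,N,\varepsilon,\delta)$-certificate at margin $\gamma$ certifies $P$.

The proof has three steps. First, Lemma 3.1 bounds the entropy of $\mathcal H$ at scales above $\varepsilon$, because the learner must succeed under $P$. Second, Theorem 3.5 controls the scales below $\varepsilon$. It shows that hypotheses that are close under $P$ cannot differ on many sample points, since otherwise the test could be fooled. Third, Theorem 3.6 joins the two by chaining.

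### 3.1. Large scales

This step is a standard local entropy argument (cf. Zhivotovskiy & Hanneke, 2018).

**Lemma 3.1.** Let $128\varepsilon\le u\le1$ and $h\in\mathcal H$. If the elements of $F\subseteq B(h,u)$ are at pairwise distances greater than $u/2$, then
$$\ln|F|\le K(u):=Cn\big(\gamma^2u\Lambda+\varepsilon^2/u\big).$$

*Proof.* We may assume $2\le|F|<\infty$. Put $\beta=\max(\gamma,64\varepsilon/u)$. Draw $f$ uniformly from $F$, and let $Y=f(X)$ with probability $(1+\beta)/2$, independently of $X\sim P$. This distribution is in $\mathcal P_\gamma$, and every classifier $g$ has excess risk $\beta d_P(g,f)$.

Condition on acceptance, which is independent of $f$. By (1), $e_\mu(U)\le\varepsilon$ with conditional probability at least $2/3$. For such $U$, Markov's inequality gives $d_P(\hat g,f)\le u/4$ with probability at least $15/16$. So $f$ is identified with probability at least $5/8$. By Fano's inequality, the $n$ labels carry information at least $c\ln|F|$ about $f$.

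If $\beta\le1/2$, compare with the labels generated in the same way from $h$. The information is at most $nu\beta\ln\frac{1+\beta}{1-\beta}\le3nu\beta^2$.

If $\beta>1/2$, then $\beta=\gamma$. The information is at most the entropy of the $n$ bits $\mathbf 1\{f(X_i)\neq h(X_i)\}$, which is at most $nu\ln(e/u)\le4n\gamma^2u\Lambda$. ∎

### 3.2. Small scales

Fix $h_0\in\mathcal H$ and $r\in[\varepsilon,1]$, and suppose that
$$M\ge C\Big(\frac{N^2r}{\ln(1/\delta)}+N\ln\frac er\Big)\tag{2}$$
with $C$ large enough. For $X_1,\dots,X_M$ i.i.d. from $P$, let
$$Z(h_0,r)=\max_{h\in B(h_0,r)}\#\{i\le M:h(X_i)\ne h_0(X_i)\}.$$
Put $\kappa=e^{500}$, $k=\lceil64\kappa^2rM\rceil$ and $\rho=k/M$. We assume that $\mathbb EZ(h_0,r)>2k$ and derive a contradiction. Note that $\rho<1/2$ and $64\kappa^2r\le\rho\le128\kappa^2r$.

If $Z(h_0,r)\ge k$, choose $\hat h\in B(h_0,r)$ and a set $T$ of exactly $k$ indices $i$ with $\hat h(X_i)\ne h_0(X_i)$. Otherwise put $\hat h=h_0$ and $T=\emptyset$. By (A.1),
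$$\mathbb P(T=\emptyset)\le e^{-k/4}\le0.01.$$

We would like to add mass at the points indexed by $T$. These points depend on the whole sample and may have any structure, so a test might notice them. We shall therefore filter that structure out.

A *draw* is a triple $(i,c,X')$ of independent variables, where $i$ is uniform on $\{1,\dots,M\}$, $c$ is a fair bit and $X'\sim P$. Its *outcome relative to $T'\subseteq T$* is

- $X'$, if $c=0$;
- $X_i$, if $c=1$ and $i\in T'$;
- a blank symbol $\bot$, otherwise.

Take independent draws $(i_t,c_t,X'_t)$, $t\ge1$. Let $W_t$ be the outcome of the $t$-th draw relative to $T_t=T\setminus\{i_1,\dots,i_{t-1}\}$. Given the past, the law of $W_t$ restricted to $\mathcal X$ is
$$\nu_t=\frac P2+\frac1{2M}\sum_{i\in T_t}\delta_{X_i}.\tag{3}$$
The measures $\nu_t$ decrease with $t$ and have mass at most $(1+\rho)/2\le 3/4$. Let $\bar P=(P+\delta_\bot)/2$.

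**Lemma 3.2.** Condition on $i_1,\dots,i_t$ and on all $X_i$ with $i\notin\{i_1,\dots,i_t\}$. The law of $W=(W_1,\dots,W_t)$ then has relative entropy at most $k\ln4$ with respect to $\bar P^t$.

*Proof.* Call a step $s\le t$ *fresh* if its index has not occurred earlier. The points $\xi_s=X_{i_s}$ of the fresh steps are i.i.d. from $P$. Let $F$ be the set of fresh steps with $i_s\in T$, so that $|F|\le k$. For a set $S$ of fresh steps, put
$$q_S(x_S)=\mathbb P(S\subseteq F\mid\xi_S=x_S).$$

Let $S_0=\{s\in F:c_s=1\}$. The set $S_0$ and the set of nonblank steps together determine all the bits $c_s$, and $S_0=S$ implies $S\subseteq F$. Summing over the possible values of $S_0$, we see that $W$ has a density with respect to $\bar P^t$ which is at most
$$G(w)=\sum_Sq_S(w_S).$$
The sum runs over the sets $S$ of fresh steps that are nonblank in $w$.

In $G(W)$, write $S=S_1\cup S_2$, where $S_1\subseteq S_0$ and $c_s=0$ on $S_2$. The coordinates $W_{S_2}=X'_{S_2}$ are i.i.d. from $P$ and independent of $\xi$ and of the bits. Averaging over them gives
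$$\mathbb E[G(W)\mid\xi,c]\le\sum_{S_1\subseteq S_0}\ \sum_{S_2:\,S_2\cap S_1=\emptyset}\mathbb P(S_1\cup S_2\subseteq F\mid\xi_{S_1})\le2^k\cdot2^k,$$
because $S_0$ and $F$ each have at most $2^k$ subsets. Hence $\mathbb E\ln G(W)\le k\ln 4$. ∎

We now define filtered outcomes $O_1,O_2,\dots$ recursively. Let $p_t$ be the density, with respect to $P$, of $\mathbb E[\nu_t\mid O_1,\dots,O_{t-1}]$, and put
$$a_t=\frac1{4p_t}.$$
If $W_t\neq\bot$, set $O_t=W_t$ with probability $a_t(W_t)$. In all other cases set $O_t=\bot$.

The density $p_t$ exists. Indeed, $(O_1,\dots,O_{t-1},W_t)$ is obtained from $(W_1,\dots,W_t)$ by blanking coordinates, so by Lemma 3.2 its law is absolutely continuous with respect to $\bar P^t$. By (3) we can take a jointly measurable version with
$$p_t\ge\tfrac12,\qquad\int p_t\,dP\le\tfrac{1+\rho}2.\tag{4}$$
By construction, the $O_t$ are i.i.d. with law $\frac14P+\frac34\delta_\bot$.

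For $J\ge1$, let $\mathcal G_J$ be generated by $X_1,\dots,X_M$ and all the randomness before step $J$. Freezing the filter at step $J$ gives the $\mathcal G_J$-measurable distribution
$$Q=\frac{a_J\nu_J}{(a_J\nu_J)(\mathcal X)}.$$
By (4) and Jensen's inequality, the normalizing mass lies in $[1/6,1/2]$. For a measure $\alpha$ of mass at most one on $\mathcal X$, let $\bar\alpha$ be its completion to a probability measure by mass at $\bot$.

We compare two laws of $(\mathcal G_J,O_J,\dots,O_{J+32N-1})$. The *true* law is the one just constructed. In the *frozen* law, $\mathcal G_J$ has the same distribution, but given $\mathcal G_J$ the $32N$ outcomes are i.i.d. from $\overline{a_J\nu_J}$. Nonblank outcomes thus have law $P$ in the first case and $Q$ in the second.

**Lemma 3.3.** For some $J\le M/200$, we have $\mathrm{KL}(\text{true}\,\|\,\text{frozen})\le CN^2\rho/M$.

*Proof.* Let $\Phi_t=\mathbb E\int\ln p_t\,dP$. By (4), all $\Phi_t$ lie in an interval of length $\ln(1+\rho)\le\rho$.

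Fix $t\ge J$. The measures $\alpha=a_t\nu_t$ and $\beta=a_J\nu_J$ have masses $|\alpha|,|\beta|\le1/2$. Since $\nu_t\le\nu_J$, we have $d\alpha/d\beta\le p_J/p_t$. By (A.5),
$$\mathrm{KL}(\bar\alpha\|\bar\beta)\le3\Big[\int\ln\frac{p_J}{p_t}\,d\alpha-|\alpha|+|\beta|\Big].$$
Both masses have expectation $1/4$. Given $O_1,\dots,O_{t-1}$, the functions $p_J$ and $p_t$ are fixed and $\alpha$ has conditional mean $P/4$. Therefore
$$\mathbb E\,\mathrm{KL}(\bar\alpha\|\bar\beta)\le\tfrac34(\Phi_J-\Phi_t).$$

By the chain rule and convexity,
$$\mathrm{KL}(\text{true}\,\|\,\text{frozen})\le\frac34\sum_{j=0}^{32N-1}(\Phi_J-\Phi_{J+j}).$$
With $J_0=\lfloor M/200\rfloor$, telescoping gives $\sum_{J=1}^{J_0}(\Phi_J-\Phi_{J+j})\le j\rho$. It remains to average over $J\le J_0$. ∎

Fix this $J$. If at least $N$ of the $32N$ outcomes are nonblank, let $U$ consist of the first $N$ of them. Otherwise $U$ is undefined. Let $\mu'$ be the realizable distribution with marginal $Q$ and labels $\hat h$.

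**Lemma 3.4.** Under the true law, $\mathbb P\big(U\text{ is defined and }e_{\mu'}(U)\le\varepsilon\big)\le1/8$.

*Proof.* Generate the learner's second sample by rejection. Take a new sequence of draws, compute their outcomes relative to $T_J$, and keep a nonblank outcome $x$ with probability $a_J(x)$. The kept points are i.i.d. from $Q$. By Markov's inequality, $600N$ draws give $N$ points with probability at least $0.99$. Let $\hat g$ be the learner's output, and put
$$E_1=\{p_J>\kappa\},\qquad E_2=\{\hat g\ne h_0\}\setminus E_1 .$$
By (4), $P(E_1)\le\rho/\kappa$.

Set $E=E_1\cup E_2$ if $U$ is defined, $600N$ draws suffice and $P(E_2)\le\rho/\kappa$. Set $E=\emptyset$ otherwise. In every case $P(E)\le2\rho/\kappa$.

*The set $E$ contains few of the added points.* Call the first $J-1$ draws *early*. Call the next $32N$ draws, together with the first $600N$ new ones, *late*. Let $\mathcal I$ be the set of indices that occur in neither group.

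Let $V$ consist of:

- the early indices and all the late draws;
- the randomness used for filtering, for rejection and by the learner;
- the points $X_i$ whose index is late but not early.

Given $V$, the points $X_{\mathcal I}$ are i.i.d. from $P$.

Let $D$ consist of $W_1,\dots,W_{J-1}$ and the following bits: $\mathbf 1\{i\in T_J\}$ for each late draw, and $\mathbf 1\{\hat h(X')\neq h_0(X')\}$ for each of the $600N$ new draws. The pair $(V,D)$ determines $p_J$, $U$ and the labeled points obtained from the $600N$ new draws. Hence it determines $E$.

There are $1232N$ bits, each with mean at most $\rho$. By Lemma 3.2 and (2),
$$\mathrm I(X_{\mathcal I};D\mid V)\le k\ln4+1232N\rho\ln(e/\rho)\le3k.$$
Applying (A.4) with $\lambda=500$, we get
$$\mathbb E\,\#\{i\in\mathcal I:X_i\in E\}\le\frac{3k+\kappa M\cdot2\rho/\kappa}{500}=\frac k{100}.$$
There are at most $M/100$ early and late draws, and their indices are independent of $T$. So $\mathbb E|T\setminus\mathcal I|\le k/100$.

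By Markov's inequality, outside an event of probability $0.04+0.01+0.01<1/16$, the following all hold:

- $|T|=k$;
- the $600N$ draws suffice;
- at least $k/2$ indices $i\in T_J$ have $X_i\notin E$.

*The learner then errs.* Suppose that these three statements hold and that $U$ is defined. Off $E_1$ we have $Q\ge\nu_J/(4\kappa)$.

If $P(E_2)>\rho/\kappa$, then $\hat g\neq\hat h$ on $E_2\cap\{\hat h=h_0\}$, so
$$Q(\hat g\ne\hat h)\ge\frac{\rho/\kappa-r}{8\kappa}\ge\frac\rho{16\kappa^2}.$$
Otherwise $E=E_1\cup E_2$. At each of the $k/2$ points outside $E$ we have $\hat g=h_0\ne\hat h$, so $Q(\hat g\ne\hat h)\ge\rho/(16\kappa)$.

In both cases the error is at least $\rho/(16\kappa^2)\ge4\varepsilon$. On the other hand, if $e_{\mu'}(U)\le\varepsilon$, the error is below $4\varepsilon$ with conditional probability at least $1/2$. The event in the statement therefore has probability at most $2/16$. ∎

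**Theorem 3.5.** For all $h_0\in\mathcal H$, $r\in[\varepsilon,1]$ and $M$ satisfying (2), we have $\mathbb EZ(h_0,r)\le CrM$.

*Proof.* Suppose that $\mathbb EZ(h_0,r)>2k$. Consider the event that $U$ is defined, the test accepts it, and $e_{\mu'}(U)>\varepsilon$.

Under the true law, $U$ is defined with probability at least $7/8$ by Chebyshev's inequality, and it then has law $P^N$. By Lemma 3.4, the event has probability at least $\frac78\cdot\frac34-\frac18\ge\frac12$.

Under the frozen law, given $\mathcal G_J$ and given that $U$ is defined, $U$ has law $Q^N$. Since $\mu'\in\mathcal P_\gamma$, condition (1) shows that the event has probability at most $\delta$.

Data processing and $\delta\le1/4$ now give
$$\mathrm{KL}(\text{true}\,\|\,\text{frozen})\ge\frac12\ln\frac1{4\delta(1-\delta)}\ge\frac1{10}\ln\frac1\delta .$$
This contradicts Lemma 3.3 when the constant in (2) is large. Hence $\mathbb EZ(h_0,r)\le2k\le CrM$. ∎

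### 3.3. The main result

**Theorem 3.6.** Let $\gamma\in[0,1]$ and $1/N\le\varepsilon\le1$. Suppose that some $(n,N,\varepsilon,\delta)$-certificate at margin $\gamma$ certifies $P$. Then
$$\sup_{h\in\mathcal H}\Omega_M(h,\gamma)\le C\varepsilon\qquad\text{whenever}\qquad M\ge C\Big(\frac{N^2\varepsilon}{\ln(1/\delta)}+N\Lambda^2\Big).\tag{5}$$
In particular, ERM on $M$ samples has expected excess risk at most $C\varepsilon$ for every $\mu\in\mathcal P_\gamma$ with marginal $P$.

*Proof.* We may assume $\varepsilon\le1/256$. Let $r_0$ be the power of two in $[128\varepsilon,256\varepsilon)$. Below, $r$ and $u$ are powers of two in $[r_0,1]$, of which there are at most $C\Lambda$.

Fix $h$. By Lemma 3.1, each ball of radius $u$ is covered by $e^{K(u)}$ balls of radius $u/2$ centered in it. Iterating, we assign to each $g\in B(h,r)$ a chain
$$h=f_r,\ f_{r/2},\ \dots,\ f_{r_0},\qquad d_P(g,f_u)\le u,\qquad d_P(f_u,f_{2u})\le2u.$$
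As $g$ varies, the pair $(f_u,f_{2u})$ takes at most $e^{K(r,u)}$ values, where
$$K(r,u)=Cn\big(\gamma^2r\Lambda+\varepsilon^2/u\big).\tag{6}$$

After absorbing the factors $1-2h(X_i)$ into the signs, the process in $\Omega_M$ is
$$S(g)=\frac1M\sum_i\sigma_i(g-h)(X_i).$$
Put $y_u=K(r,u)+3\Lambda$. Apply (A.2) to the links $f_u-f_{2u}$. The last link $g-f_{r_0}$ contributes at most $Z(f_{r_0},r_0)/M$, which we bound by Theorem 3.5 and (A.1). By a union bound, outside an event of probability $C\Lambda^2e^{-3\Lambda}\le C\varepsilon$, for all $r$ and all $g\in B(h,r)$,
$$S(g)\le C\varepsilon+C\sum_{u\le r}\Big(\sqrt{\frac{uy_u}M}+\frac{y_u}M\Big).$$
For $r=r_0$ there is only the last link, and the bound is $C\varepsilon+3\Lambda/M\le C\varepsilon$.

Now let $r>r_0$ and $r/2<d_P(g,h)\le r$. Lemma 3.1, applied to $\{g,h\}$, gives $K(r)\ge\ln2$. Thus $r\le Cn(\gamma^2r^2\Lambda+\varepsilon^2)$. Together with (6), this yields
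$$\sum_u\sqrt{\frac{uy_u}M}\le C\sqrt{\frac nM}\big(\gamma r\sqrt\Lambda+\varepsilon\Lambda\big)+C\sqrt{\frac{r\Lambda}M}\le C\sqrt{\frac{n\Lambda^2}M}\,(\gamma r+\varepsilon).$$
Since $N\varepsilon\ge1$ and $n\le N$, we also have
$$\sum_u\frac{y_u}M\le C\,\frac{N\Lambda^2}M(\gamma r+\varepsilon).$$
If the constant in (5) is large enough, it follows that
$$S(g)\le C\varepsilon+\gamma r/8\le C\varepsilon+\gamma d_P(g,h)/4.$$
On the exceptional event we use $S(g)\le1$. This proves (5), and the last claim follows from Lemma 2.4. ∎

**Corollary 3.7.** For $N\ge24$, let $\varepsilon^*_N(P)$ be the infimum of the $\varepsilon\ge24/N$ such that $P$ is certified by some $(N,N,\varepsilon,e^{-N\varepsilon/16})$-certificate at margin $0$. For every $\mathcal H$ and every $P$,
$$c\,R_{\lceil CN\ln^2N\rceil}(P)\ \le\ \varepsilon_N^*(P)\ \le\ \max\{16R_N(P),\,24/N\}.$$

*Proof.* The upper bound is Lemma 2.4(ii). The lower bound is Theorem 3.6 with $\gamma=0$, and it is trivial for $\varepsilon>1$. ∎

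## 4. Exploiting unlabeled samples

Theorem 3.6 makes ERM pay for all $M$ samples in labels. In the agnostic case most of them can be unlabeled. We use the cover-then-minimize learner of Benedek and Itai (1991) and the block averages of Anguita et al. (2011).

Let $M$ be a multiple of $n'$, let $t>0$, and let $U$ consist of two unlabeled samples of size $M$.

1. On the first sample, compute $\hat R_M$ and a maximal set $\hat{\mathcal H}\subseteq\mathcal H$ with pairwise empirical distances greater than $t$.
2. Split the second sample into blocks of size $n'$. Let $\bar R$ be the average over the blocks of the empirical Rademacher Complexity of $\hat{\mathcal H}$.
3. Let the learner be ERM over $\hat{\mathcal H}$ on $n'$ labeled samples.

**Theorem 4.1.** For every $\mu$ and $y\ge1$, with probability at least $1-3e^{-y}$,
$$e_\mu(U)\le\hat B:=2t+32\hat R_M+4\bar R+\frac{101y}M.$$

*Proof.* Let $P$ be the marginal of $\mu$, and fix $h^*\in\mathcal H$ with $L(h^*)\le L^*+1/M$. Put $v=16R_M(P)+64y/M$. Apply (A.3) to the functions
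$$\frac{v\,\mathbf 1\{g\ne h^*\}}{\max\{v,d_P(g,h^*)\}},\qquad g\in\mathcal H.$$
Their variances are at most $v$, and their expected Rademacher Complexity is at most $R_M(P)$. With probability at least $1-e^{-y}$, their deviations are at most $v/2$.

On this event, $d_P(g,h^*)\geq v$ implies that the empirical distance is at least $d_P(g,h^*)/2$. So $\hat{\mathcal H}$ contains a hypothesis within $P$-distance $v+2t$ of $h^*$. By Lemma 2.4(i),
$$e_\mu(U)\le\frac1M+v+2t+2\,\mathbb E[\bar R\mid\hat{\mathcal H}].$$
By (A.1), each of the inequalities $R_M(P)\le2\hat R_M+2y/M$ and $\mathbb E[\bar R\mid\hat{\mathcal H}]\le2\bar R+2y/M$ fails with probability at most $e^{-y}$. ∎

The next result shows that this bound is nearly optimal in both sample sizes. Consider the conditions
$$R_M(P)\le\varepsilon,\qquad\ln\mathcal N_P(u)\le\frac{n\varepsilon^2}u\quad\text{for all }u\in[\varepsilon,1].\tag{7}$$

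**Theorem 4.2.** Let $0<\varepsilon\le1$.

(i) Suppose that $N\varepsilon\ge1$ and that $P$ is certified by an $(n,N,\varepsilon,\delta)$-certificate at margin $0$ with $\delta\le e^{-N\varepsilon/\Lambda^2}$. Then (7) holds, with $C\varepsilon$ in place of $\varepsilon$, for all $M\ge CN\Lambda^2$.

(ii) Suppose that (7) holds, $n'\ge n\Lambda^2$, $M$ is a multiple of $n'$, and $M\varepsilon\ge5$. Take $t=16\varepsilon$ and $y=M\varepsilon$. Then the learner above, with the test "$\hat B\le C\varepsilon$", is an $(n',2M,C\varepsilon,3e^{-M\varepsilon})$-certificate at margin $0$ that certifies $P$. This certificate does not depend on $P$.

*Proof.* Part (i) follows from Theorem 3.6 and from (6) with $r=1$ and $\gamma=0$.

In (ii), validity is Theorem 4.1, so only acceptance remains to be shown. Cover $\mathcal H$ by at most $e^{n\varepsilon}$ balls $B(f,\varepsilon)$. By symmetrization,
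$$\mathbb EZ(f,\varepsilon)\le M(\varepsilon+2R_M(P))\le3M\varepsilon.$$
By (A.1) and a union bound, with probability at least $1-e^{-5}$ all the $Z(f,\varepsilon)$ are at most $8M\varepsilon$. Each ball then contains at most one element of $\hat{\mathcal H}$, so $|\hat{\mathcal H}|\le e^{n\varepsilon}$.

Chain each element of $\hat{\mathcal H}$ through minimal covers at the scales $u=2^j\varepsilon$, $j\ge0$, ending with a single point once $u\ge1$. At scale $u$ there are at most $e^{2n\varepsilon^2/u}$ links, each with second moment at most $3u$. The same holds, with $u=\varepsilon$, for the links from $\hat{\mathcal H}$ to the finest cover. By (A.2),
$$\mathbb E[\bar R\mid\hat{\mathcal H}]\le C\Big(\Lambda\varepsilon\sqrt{\frac n{n'}}+\frac{n\varepsilon}{n'}\Big)\le C\varepsilon.$$
Since also $\mathbb E\hat R_M\le\varepsilon$, Markov's inequality gives $\hat B\le C\varepsilon$ with probability at least $3/4$. ∎

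For certificates of this reliability, then, the Rademacher Complexity determines the number of inputs, and the metric entropy determines the number of labels.

## 5. Tightness of the bound

Less reliable certificates can beat the Rademacher Complexity by exactly the amount that (5) allows. They do so by counting repeated inputs, as in uniformity testing (Paninski, 2008; Diakonikolas, Gouleakis, Peebles, & Price, 2018). Using such a test to separate certification from learning follows the idea of Dughmi and Pour (2026a).

**Theorem 5.1.** For every $D\ge1$ there is $c_D>0$ with the following property. Let $\varepsilon\le c_D$, let $N$ be even, and let $\ln4\le\ln(1/\delta)\le c_DN\varepsilon$. Then there are a finite class $\mathcal H$ and marginals $P_\omega$ such that:

(i) each $P_\omega$ is certified by a $(\lceil288D/\varepsilon\rceil,N,\varepsilon,\delta)$-certificate at margin $0$, and hence at every margin;

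(ii) every learner with at most $c_DN^2\varepsilon/\ln(1/\delta)$ labeled samples has expected excess risk greater than $D\varepsilon$ on a realizable distribution with one of these marginals.

*Proof.* Put
$$m=16D\varepsilon,\qquad t=\Big\lfloor\frac{N^2\varepsilon^2}{8\cdot2304\ln(1/\delta)}\Big\rfloor,\qquad\tau=\frac{N^2\varepsilon^2}{2304\,t}.$$
For small $c_D$ we have $m\le1$, $t\ge N\varepsilon$ and $8\ln(1/\delta)\le\tau\le N\varepsilon/48$.

Let $q\ge CD^2t$ be a power of two, and let $\mathbb F$ be the field with $2q$ elements. Choose $A\subset\mathbb F$ with $|A|=q$ and a bijection $x\mapsto x'$ from $A$ to its complement. Choose a balanced map $\phi:\mathbb F\to\{0,1\}$ with $\phi(0)=0$. Let $\mathcal X=\{*\}\cup(A\times\mathbb F)$.

For each polynomial $\omega$ of degree less than $2t$, let $\Gamma_\omega=\{(x,\omega(x)):x\in A\}$. Define $h_\omega(x,\omega(x))=\phi(\omega(x'))$, and let $h_\omega=0$ off $\Gamma_\omega$. These functions form $\mathcal H$, which contains the zero function. Let $P_\omega$ put mass $1-m$ on $*$ and spread mass $m$ uniformly over $\Gamma_\omega$.

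(ii) Draw $\omega$ uniformly and label by $h_\omega$. Its values at any $2t$ points are independent and uniform. With at most $t/(2m)$ samples, fewer than $t$ fall in $\Gamma_\omega$ with probability at least $1/2$. The test point is then an unseen point of $\Gamma_\omega$ with probability at least $m/2$. Its label is a fair bit, independent of everything observed. The expected error is therefore at least $m/8=2D\varepsilon$.

(i) Fix $\omega$. The learner is ERM over $\{h_\omega,0\}$. Two different graphs share fewer than $2t$ points. So under any marginal $Q$ and any labels, the expected excess risk is at most
$$Q\big(\mathcal X\setminus(\Gamma_\omega\cup\{*\})\big)+\max_{S\subseteq\Gamma_\omega,\,|S|\le2t}Q(S)+\sqrt{Q(\Gamma_\omega)/n},\tag{8}$$
where $n=\lceil288D/\varepsilon\rceil$.

Call a sample point in $\Gamma_\omega$ a *repeat* if it equals an earlier one. The test accepts if all points lie in $\Gamma_\omega\cup\{*\}$, at most $3mN/2$ lie in $\Gamma_\omega$, and there are fewer than $\tau$ repeats. Under $P_\omega$ the expected number of repeats is at most $N^2m^2/(2q)\le\tau/8$. By the inequalities of Markov and Chebyshev, the test accepts with probability at least $3/4$.

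If (8) exceeds $\varepsilon$, one of its three terms exceeds $\varepsilon/3$. If it is the first, the test accepts with probability at most $e^{-N\varepsilon/3}\le\delta$. If it is the third, then $Q(\Gamma_\omega)>2m$, and the test accepts with probability at most $e^{-cmN}\le\delta$.

If it is the second, the points of $S$ with mass at least $\varepsilon/(12t)$ have total mass at least $\varepsilon/6$. Except with probability $e^{-N\varepsilon/96}$, the first half of the sample contains at least $N\varepsilon/24$ such points. Then one of two things happens.

- At least $N\varepsilon/48\ge\tau$ of them are repeats.
- They take at least $N\varepsilon/48$ distinct values, of total mass at least $N\varepsilon^2/(576t)$. The second half of the sample hits these values at least $2\tau$ times on average, and so at least $\tau$ times except with probability $e^{-\tau/4}$.

The test therefore accepts with probability at most $e^{-N\varepsilon/96}+e^{-\tau/4}\le\delta$. ∎

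Taking $D$ larger than the constants in Theorem 3.6 shows that the first term of (5) is necessary, up to a universal factor, whenever it dominates.

## 6. Conclusions

For binary classification, a label-free certificate can gain more than a squared logarithm in sample size over the Local Rademacher Complexity only by being less reliable. The largest possible gain is then of order $N\varepsilon/\ln(1/\delta)$. The exponential reliability that self-bounding inequalities provide is thus what makes Rademacher certificates nearly optimal for each class and each input distribution.

The results have three limits. The universal constants are far too large for numerical use. We do not know the optimal power of the logarithm in (5). Finally, the test may not read labels. Some such restriction is needed, since in the realizable case a hold-out sample certifies a lucky guess in a class of any complexity.

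## Appendix A. Known results

Facts (A.1) and (A.2) can be found in Boucheron, Lugosi, and Massart (2013, Chapters 2 and 6). Fact (A.3) is Theorem 2.1 of Bartlett et al. (2005) with $\alpha=1$.

**(A.1) Self-bounding functions.** The following are self-bounding functions of the sample: the largest number of sample points in a set from a given family, the quantity $M\hat R_M$, and sums of independent quantities of these types. Such a variable $Z$ satisfies
$$\ln\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le(e^\lambda-\lambda-1)\mathbb EZ\qquad\text{for all real }\lambda.$$
Consequently, for $y>0$,
$$\mathbb P(Z\le\mathbb EZ/2)\le e^{-\mathbb EZ/8},\quad\mathbb P(\mathbb EZ>2Z+2y)\le e^{-y},\quad\mathbb P(Z\ge2\mathbb EZ+y)\le e^{-y}.$$

**(A.2) Bernstein's inequality.** If $|f|\le1$ and $Pf^2\le v$, then $M^{-1}\sum_i\sigma_if(X_i)$ exceeds $\sqrt{2vy/M}+y/M$ with probability at most $e^{-y}$. Its expected maximum over at most $e^K$ such functions is at most $\sqrt{2vK/M}+K/M$.

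**(A.3) Uniform deviations.** Consider a countable class of $[0,1]$-valued functions with variances at most $v$ and expected Rademacher Complexity $R$. With probability at least $1-e^{-y}$, every $f$ in the class satisfies
$$Pf-\frac1M\sum_if(X_i)\le4R+\sqrt{\frac{2vy}M}+\frac{4y}{3M}.$$

**(A.4) Change of measure.** Suppose that, given $V$, the vector $X_{\mathcal I}$ consists of at most $M$ i.i.d. points from $P$. Let $E$ be a set determined by $(V,D)$ with $P(E)\le p$. The Donsker–Varadhan inequality gives, for $\lambda>0$,
$$\lambda\,\mathbb E\,\#\{i\in\mathcal I:X_i\in E\}\le\mathrm I(X_{\mathcal I};D\mid V)+(e^\lambda-1)Mp.$$

**(A.5) Completing two measures.** If $\alpha\ll\beta$ have masses $s,s'\le1/2$, then
$$\mathrm{KL}(\bar\alpha\|\bar\beta)\le3\Delta,\qquad\text{where }\Delta=\int\ln\frac{d\alpha}{d\beta}\,d\alpha-s+s'.$$
To see this, put $\ell(u,v)=u\ln(u/v)-u+v$. Then
$$\frac{(u-v)^2}{2\max(u,v)}\le\ell(u,v)\le\frac{(u-v)^2}v.$$
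We have $\mathrm{KL}(\bar\alpha\|\bar\beta)=\Delta+\ell(1-s,1-s')$. Moreover, $\ell(1-s,1-s')\le2(s-s')^2\le2\ell(s,s')\le2\Delta$, where the last step is the log-sum inequality.
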